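# Calibration, resolution, and pivotal data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms for probability forecasting of binary observations from data in the unit ball of a Hilbert space. Vovk's K29\* algorithm keeps both the calibration error and the resolution error of order $\sqrt N$ over $N$ rounds. We show that every algorithm with such a guarantee is extremely sensitive to its input. On some sequence, most of its forecasts can be moved by almost $1/2$ through a tiny change in any one of a constant fraction of the earlier data. The least error attainable with fewer than $s$ such pivotal data per forecast has order $N/\sqrt s$. For each calibration test we also find the exact error per round below which pivotal data become unavoidable. The phenomenon disappears if we give up calibration, resolution, or determinism.

## 1 Introduction

In on-line probability forecasting, Reality shows a datum, Forecaster states the probability that the next observation will be 1, and Reality reveals the observation. Foster and Vohra [10] discovered that a randomizing Forecaster can be well calibrated without knowing anything about Reality. A deterministic Forecaster cannot pass discontinuous tests of calibration [19], but he can pass continuous ones [16, 24]. Vovk [23] put this in a sharp non-asymptotic form. His deterministic K29\* algorithm has calibration and resolution errors $O(\sqrt N)$, whatever the dimension of the data.

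By the law of the iterated logarithm, this is better than the true probabilities can do. Vovk therefore asked in what other respect the true probabilities are superior. Tests of the realized forecasts are an unpromising place to look, since an ignorant randomizing forecaster can pass any finite-horizon test that the truth passes [21].

We look instead at how forecasts depend on the past. Call an earlier datum *pivotal* for a forecast if a tiny change in that datum alone changes the forecast substantially. Under independent sampling the true probabilities have no pivotal data. Our main result (Theorem 1) is an explicit inequality, valid for all deterministic algorithms in high enough dimension, that ties the number of pivotal data to calibration and resolution. It is tight in two ways.

- With fewer than $s$ pivotal data per forecast, the best possible error has order $N/\sqrt s$ (Theorem 2). Thus no such algorithm improves, by more than a constant factor, on erasing the memory of K29\* every $s$ rounds.
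- Each calibration test has an exact price. If the permitted calibration error per round is above it, good resolution can be had with no pivotal data (Theorem 3). If it is below, a constant fraction of the forecasts can be forced to have order $(N/R)^2$ pivotal data, where $R$ is the guaranteed resolution error.

Resolution is now usually called multiaccuracy [14], and its combination with calibration is called calibrated multiaccuracy [12]. Recent work gives general on-line algorithms [8], optimal on-line lower bounds for multicalibration [6], and a polynomial gap between deterministic and randomized predictors in the batch setting [18]. Those results concern the size of the errors. Sensitivity to one example is the subject of uniform stability [5] and of leave-one-out unfairness [3]. Agreement between independently trained regressors is studied in [7], and averages of calibrated forecasts are known to be underconfident [20]. The impossibility result closest in spirit to ours is that large-margin classifiers cannot be learned list-replicably with a list size independent of the dimension [4]. There the outputs are discrete by definition, whereas our forecasts are free to vary continuously.

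Next we indicate the ideas of the proof. Calibration and resolution together force the forecast to jump as the datum moves along a direction hidden from Forecaster. At an extremal point of the jump, many earlier data are pivotal at once. This is a geometric form of the familiar fact that a minimal positive input of a Boolean function is sensitive in all its nonzero coordinates; compare the lower bounds for pseudodeterministic algorithms in [11]. The main difficulty is that an algorithm may depend on the coordinates of the data in any way. Such dependence is often removed by Ramsey's theorem, as in [1]. We instead maintain a set of histories of non-vanishing Gaussian measure and move inside it one datum at a time, using a simple same-set hitting bound of the kind studied in [13].

## 2 Pivotal data

Let $\mathbf X$ be the closed unit ball of a real Hilbert space $\mathcal H$. The protocol is:

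> FOR $n=1,\dots,N$:
> Reality announces $x_n\in\mathbf X$.
> Forecaster announces $p_n\in[0,1]$.
> Reality announces $y_n\in\{0,1\}$.

An *algorithm* specifies each $p_n$ as a function of $x_1,y_1,\dots,x_{n-1},y_{n-1},x_n$. These functions may depend on $N$. We do not assume that they are computable or even measurable.

A *test* is a continuous function $g:[0,1]\to[-1,1]$. The *calibration error* for $g$ and the *resolution error* are
$$
C_N(g):=\sum_{n=1}^N(y_n-p_n)g(p_n),\qquad
R_N:=\Bigl\|\sum_{n=1}^N(y_n-p_n)x_n\Bigr\|.
$$
Our main example is $g_0(p):=2p-1$, which underlies Spiegelhalter's test [22]. For binary $y$,
$$
(y-p)(2p-1)=p(1-p)-(y-p)^2. \tag{1}
$$
So $C_N(g_0)$ is the square loss Forecaster expects minus the square loss he suffers, and positive values indicate underconfidence.

Theorem 1 of [23] states the following. For any mapping $\Phi$ from $[0,1]\times\mathbf X$ to a Hilbert space that is continuous in its first argument, K29\* with the corresponding kernel ensures
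$$
\Bigl\|\sum_{n=1}^N(y_n-p_n)\Phi(p_n,x_n)\Bigr\|^2\le\sum_{n=1}^Np_n(1-p_n)\|\Phi(p_n,x_n)\|^2 .
$$
Take $\Phi(p,x):=(2p-1,x)$. Since $p(1-p)\bigl((2p-1)^2+1\bigr)\le1/4$, we obtain
$$
E_N:=\sqrt{C_N(g_0)^2+R_N^2}\le\frac{\sqrt N}{2}. \tag{2}
$$

Fix $\gamma\in(0,1/2]$ and $\eta>0$; the number $\eta$ can be as small as we like. Given an algorithm and a sequence of data and observations, we say that $x_i$, $i<n$, is *pivotal* for $p_n$ if there is $x_i'\in\mathbf X$ with $\|x_i'-x_i\|\le\eta$ such that replacing $x_i$ by $x_i'$ changes $p_n$ by more than $\gamma$. All observations and all other data, including $x_n$, stay as they were. Let $I_n(s)$ be 1 if $p_n$ has fewer than $s$ pivotal data and 0 otherwise, and set
$$
N_s:=\sum_{n=1}^N I_n(s).
$$

A *$\gamma$-grid* is a finite set $\{0=a_0<\dots<a_k=1\}$ with all gaps at most $\gamma$. For $0\le a\le b\le1$ put
$$
\lambda(a,b):=\frac{a(1-b)}{a+1-b}\bigl(g(b)-g(a)\bigr),
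$$
with $\lambda(0,1):=0$. The *price* of the test $g$ is
$$
\Lambda_\gamma(g):=\inf_{A}\ \max_{a,b\in A,\ a\le b}\lambda(a,b),
$$
where $A$ ranges over the $\gamma$-grids. The fraction in $\lambda$ is at most $1/4$, so $0\le\Lambda_\gamma(g)\le1/2$.

We can now state the basic result, which is proved in Appendix A.

**Theorem 1.** *For every test $g$, all $\gamma\in(0,1/2]$ and $\eta>0$, and all positive integers $N$ and $s$, there is a finite $m$ with the following property. If $\dim\mathcal H\ge m$, then for every algorithm there are a sequence $x_1,y_1,\dots,x_N,y_N$ and a vector $w\in\mathcal H$ with $\|w\|\le33\sqrt s/\gamma$ such that*
$$
(y_n-p_n)\bigl(g(p_n)+\langle w,x_n\rangle\bigr)\ge\Lambda_\gamma(g)\,I_n(s)-\frac1N,
\qquad n=1,\dots,N. \tag{3}
$$
*In particular, on this sequence*
$$
C_N(g)+\frac{33\sqrt s}{\gamma}\,R_N\ge\Lambda_\gamma(g)\,N_s-1. \tag{4}
$$

**Remark.** The proof gives a very large $m$. But for *kernel algorithms*, which use the data only through their inner products, $m=N$ suffices. Such an algorithm on the ball of $\mathbb R^N$ extends to any Hilbert space. Apply the theorem to the extension, identify an $N$-dimensional subspace containing the data with $\mathbb R^N$, and project $w$ onto it. It remains to move each replacement $x_i'$ into this subspace. Let $b$ and $b'$ be the components of $x_i$ and $x_i'$ orthogonal to the other $N-1$ data. Turn $b'$, keeping its length, into the direction of $b$. (If $b=0$, use any direction in $\mathbb R^N$ orthogonal to the other data.) This preserves all the inner products used by the algorithm and does not increase $\|x_i'-x_i\|$.

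## 3 The price of a test

**Lemma 1.** *For $\gamma\in(0,1/2]$,*
$$
\Lambda_\gamma(g_0)=\frac{1-4\gamma^2}{8}.
$$
*For any test $g$,*
$$
\lim_{\gamma\to0}\Lambda_\gamma(g)=\max_{0\le a\le b\le1}\lambda(a,b),
$$
*and this limit is positive unless $g$ is non-increasing.*

**Proof.** Let $\kappa:=(1-4\gamma^2)/8$ and $h(a):=a(1-2a)=\frac18-2(a-\frac14)^2$. For $g_0$ and $c:=1-b$,
$$
\lambda(a,b)=\frac{c\,h(a)+a\,h(c)}{a+c},
$$
which is a weighted average of $h(a)$ and $h(c)$. Every $\gamma$-grid meets both closed intervals of length $\gamma$ centered at $1/4$ and $3/4$. This gives $a\le b$ in the grid with $h(a),h(c)\ge\kappa$. On the other hand, some $\gamma$-grid avoids the interiors of both intervals, and on that grid $h(a),h(c)\le\kappa$ throughout.

For a general $g$, the function $\lambda$ is continuous on the compact triangle $a\le b$, and every point of $[0,1]$ is within $\gamma$ of any $\gamma$-grid. This gives the limit. It is positive exactly when $g(a)<g(b)$ for some $0<a<b<1$. ∎

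For every non-constant test, therefore, one of $g$ and $-g$ has a positive price when $\gamma$ is small.

## 4 Algorithms with small error

By the Cauchy–Schwarz inequality, (4) and Lemma 1 give
$$
\frac{34\sqrt s}{\gamma}\,E_N\ge\frac{1-4\gamma^2}{8}\,N_s-1. \tag{5}
$$
This determines the trade-off between error and sensitivity.

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, $\gamma\in(0,1/2)$, $\eta>0$, and $1\le s\le N$. Consider the algorithms for which every forecast, on every sequence, has fewer than $s$ pivotal data. The infimum $E^*(N,s)$ of their worst-case values of $E_N$ satisfies*
$$
\frac{\gamma}{34\sqrt s}\Bigl(\frac{1-4\gamma^2}{8}\,N-1\Bigr)\le E^*(N,s)\le\frac{N}{\sqrt s}.
$$

**Proof.** The lower bound is (5) with $N_s=N$. For the upper bound, restart K29\* every $s$ rounds. (Finite recall for deterministic calibration is studied in [9].) Each forecast then uses fewer than $s$ earlier data. By (2) and the triangle inequality,
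$$
E_N\le\lceil N/s\rceil\frac{\sqrt s}{2}\le\frac{N}{\sqrt s}.\qquad∎
$$

Inequality (5) also shows that sensitive forecasts are the rule on the bad sequence.

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional, $\gamma=1/4$, and $\eta>0$. For every algorithm that guarantees (2) and every $s$, there is a sequence on which all but at most $720\sqrt{sN}$ forecasts have at least $s$ pivotal data.*

**Proof.** By (4) and the Cauchy–Schwarz inequality,
$$
\tfrac3{32}N_s\le133\sqrt s\,E_N+1\le67.5\sqrt{sN}.\qquad∎
$$

More generally, take any $\gamma<1/2$ and any guarantee $E_N=O(\sqrt N)$. Choosing $s$ to be a small enough multiple of $N$ in (5), we find that for large $N$, on some sequence, 99% of the forecasts have $\Omega(N)$ pivotal data each.

The same conclusions hold for the Gaussian kernel of width $\sigma$ on $[0,1]\times\mathbf X$, with constants depending on $\sigma$. Put $a:=(p-\frac12,x)$. Expanding $\exp(\langle a,a'\rangle/\sigma^2)$ in a power series shows that one component of a feature mapping $\Phi$ for this kernel is $e^{-\|a\|^2/(2\sigma^2)}a/\sigma$. The exponential factor lies in $[e^{-5/(8\sigma^2)},1]$. Multiplying (3), with $g=g_0$, by this factor and summing gives
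$$
\frac{34\sigma\sqrt s}{\gamma}\Bigl\|\sum_{n=1}^N(y_n-p_n)\Phi(p_n,x_n)\Bigr\|
\ge e^{-5/(8\sigma^2)}\,\frac{1-4\gamma^2}{8}\,N_s-1 .
$$

## 5 Informal discussion

### Why the forecasts must jump

Think of a Skeptic who stakes $g(p)+t$ on the observation, where $t=\langle w,x\rangle$. With Reality's help he gains
$$
G(p,t):=\max_{y\in\{0,1\}}(y-p)\bigl(g(p)+t\bigr)\ge0. \tag{6}
$$
For $g_0$, the zero set of $G$ is shaped like the letter Z. It consists of the ray $p=1$, $t\ge-1$, the ray $p=0$, $t\le1$, and the segment $t=1-2p$ joining their ends. To pass continuously from the upper ray to the lower one, we must increase $t$. So a Forecaster who concedes nothing has to jump as $t$ decreases.

The jump is a discontinuity in the current datum. For a kernel algorithm, moving the current datum so that only its inner product with $x_i$ changes cannot be told apart from moving $x_i$. This turns the jump into sensitivity to the past. Appendix A carries the argument over to all algorithms and counts the pivotal data.

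### Dropping one requirement

Calibration alone needs no pivotal data, since K29\* can be run with a kernel that ignores the data. Resolution alone needs none either, and neither does their combination if Forecaster may randomize. Both facts are proved in §6, with errors $O(\sqrt N)$.

An algorithm that does keep resolution, determinism and stability must be miscalibrated. If it guarantees $R_N=o(N)$ and no example can move a later forecast by more than $\gamma<1/2$, then on some sequences
$$
C_N(g_0)\ge\Bigl(\frac{1-4\gamma^2}{8}-o(1)\Bigr)N .
$$
The stability condition holds, for instance, for the average of any algorithm over random subsamples that retain each past example with probability $\gamma$.

### The puzzle of the iterated logarithm

Suppose the pairs $(x_n,y_n)$ are independent. The true probability that $y_n=1$ is a function of $x_n$ alone, so it has no pivotal data. By orthogonality of martingale increments, the true probabilities also satisfy $\mathbb E\,E_N^2\le N/4$. They combine calibration, resolution, determinism and stability, and Theorem 1 says that no assumption-free algorithm does. For deterministic algorithms this is one answer to Vovk's question.

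The answer has limits. The bad sequence depends on the algorithm, and the data are high-dimensional. We do not know whether dimension polynomial in $N$ suffices for algorithms other than kernel algorithms. We also do not know whether a single replacement can always be made to change many forecasts at once.

## 6 Optimality of the lower bound

Theorem 2 shows that the order $\sqrt s$ in (4) is right. We now show that the coefficient $\Lambda_\gamma(g)$ is exact, for every test and every $\gamma$. The algorithm is gradient descent with a monotone link, as in [17], and its stability is proved as for non-smooth gradient descent in [2]. The work lies in choosing the link.

**Theorem 3.** *For every test $g$, $\gamma\in(0,1/2]$ and $\delta\in(0,1]$, there is a constant $c$ such that, for all $N$ and $\mathcal H$, some algorithm guarantees*
$$
C_N(g)\le\bigl(\Lambda_\gamma(g)+\delta\bigr)N,\qquad R_N\le cN^{3/4},
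$$
*and replacing any one pair $(x_i,y_i)$ by an arbitrary pair changes none of its later forecasts by more than $\gamma$.*

**Proof.** Choose a $\gamma$-grid $a_0<\dots<a_k$ on which the maximum $\kappa\ge0$ of $\lambda$ is at most $\Lambda_\gamma(g)+\delta/2$. Define a non-decreasing sequence by $t_0:=-1$ and
$$
t_j:=\max\bigl(t_{j-1},\,-g(a_j)-\kappa/a_j\bigr),\qquad j=1,\dots,k.
$$
We claim that $G(a_j,t_j)\le\kappa$. The term $y=0$ in (6) is at most $\kappa$ by the definition of $t_j$. The term $y=1$ is at most $0$ if $t_j=-1$. Otherwise $t_j=-g(a_i)-\kappa/a_i$ for some $1\le i\le j$, and this term equals
$$
(1-a_j)\bigl(g(a_j)-g(a_i)\bigr)-\frac{\kappa(1-a_j)}{a_i}.
$$
This is at most $\kappa$ because $\lambda(a_i,a_j)\le\kappa$.

Put $\ell:=\delta/(8k+4)$ and $J_j:=[t_j+2j\ell,\ t_j+(2j+1)\ell]$. These intervals are disjoint and arranged from left to right. Define $\psi:\mathbb R\to[0,1]$ as follows:

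- $\psi=a_j$ on $J_j$;
- $\psi=0$ to the left of $J_0$, and $\psi=1$ to the right of $J_k$;
- between $J_j$ and $J_{j+1}$, $\psi(t)$ is the smallest $p\in[a_j,a_{j+1}]$ with $g(p)+t\le0$, or $a_{j+1}$ if there is no such $p$.

The function $\psi$ is non-decreasing. If $\psi(t)<a_j<\psi(t')$, then $t'-t>\ell$. Hence
$$
|t-t'|\le\ell\ \Longrightarrow\ |\psi(t)-\psi(t')|\le\gamma. \tag{7}
$$
Moreover,
$$
G(\psi(t),t)\le\kappa+\delta/4\quad\text{for all }t. \tag{8}
$$
On $J_j$ this holds because $G$ is 1-Lipschitz in $t$. It extends to the two unbounded intervals because $G(0,\cdot)$ is non-decreasing and $G(1,\cdot)$ is non-increasing. Between $J_j$ and $J_{j+1}$, consider the sign of $g(\psi(t))+t$. If it is zero, then $G=0$. If it is negative, then $\psi(t)=a_j$, and $G=-a_j(g(a_j)+t)$ is no larger than on $J_j$. If it is positive, then $\psi(t)=a_{j+1}$, and $G$ is no larger than on $J_{j+1}$.

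With $\tau:=\ell/(2\sqrt N)$ and $u_0:=0$, the algorithm is
$$
p_n:=\psi(\langle u_{n-1},x_n\rangle),\qquad u_n:=u_{n-1}+\tau(y_n-p_n)x_n .
$$
Expanding $\|u_N\|^2$ gives
$$
\sum_{n=1}^N(y_n-p_n)\langle u_{n-1},x_n\rangle\ge\frac\tau2\,(R_N^2-N). \tag{9}
$$
Together with (8), this yields
$$
C_N(g)+\frac\tau2R_N^2\le\Bigl(\kappa+\frac\delta4+\frac\tau2\Bigr)N\le\bigl(\Lambda_\gamma(g)+\delta\bigr)N .
$$
The bound on $C_N(g)$ follows. Since $C_N(g)\ge-N$, we also get $R_N^2\le5N/\tau=10N^{3/2}/\ell$.

Now replace the $i$th pair. Mark the new run by primes, and put $\Delta_n:=u_n-u_n'$. Then $\|\Delta_i\|\le2\tau$, and for $n>i$,
$$
\|\Delta_n\|^2\le\|\Delta_{n-1}\|^2-2\tau(p_n-p_n')\langle\Delta_{n-1},x_n\rangle+\tau^2(p_n-p_n')^2. \tag{10}
$$
By monotonicity of $\psi$, we have $(p_n-p_n')\langle\Delta_{n-1},x_n\rangle\ge0$. Therefore $\|\Delta_n\|^2\le4N\tau^2=\ell^2$, and (7) completes the proof. ∎

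**Remark.** For resolution alone, let $\psi(t)$ be $\frac12+t$ clipped to $[0,1]$, and let $\tau:=\gamma/2$. Now $(p_n-p_n')\langle\Delta_{n-1},x_n\rangle\ge(p_n-p_n')^2$, so (10) gives $\|\Delta_n\|\le\gamma$, and there are no pivotal data. Also $(y-\psi(t))t\le1/16$, so (9) gives $R_N^2\le\bigl(1+\frac1{4\gamma}\bigr)N$.

Finally, Theorem 1 does not extend to randomized algorithms. The remedy is randomly shifted rounding, familiar from replicable learning [15].

**Theorem 4.** *There is a randomized algorithm that always ensures $E_N^2\le3N/2$ and has the following property. Against any Reality who cannot foresee its coin tosses, with probability at least $1-4N^3\eta$, no change of one datum by at most $\eta$ alters any forecast (the coin tosses being held fixed).*

**Proof.** After seeing $x_n$, draw independent $\omega_{in}$, $i\le n$, uniformly from $[0,1]$. Put
$$
K_{in}(p,p'):=(2p-1)(2p'-1)+\frac{\lfloor N\langle x_i,x_n\rangle+\omega_{in}\rfloor}{N},
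$$
and $K_{ni}:=K_{in}$. Write $r_i:=y_i-p_i$. As in K29\*, let
$$
S_n(p):=\sum_{i<n}K_{in}(p_i,p)\,r_i+\tfrac12K_{nn}(p,p)(1-2p).
$$
Take as $p_n$ the smallest root of $S_n$ in $[0,1]$. If there is none, take 1 when $S_n>0$ and 0 when $S_n<0$. Then $S_n(p_n)r_n\le0$. Summing over $n$ and using (1),
$$
\sum_{i,n=1}^NK_{in}(p_i,p_n)\,r_ir_n\le\sum_{n=1}^Np_n(1-p_n)K_{nn}(p_n,p_n)\le\frac{N+1}4 .
$$
The left-hand side differs from $E_N^2$ by at most $N$, which proves the first claim.

Changing one datum by at most $\eta$ changes each inner product by at most $2\eta$. So $K_{in}$ can be affected only if $N\langle x_i,x_n\rangle+\omega_{in}$ is within $2N\eta$ of an integer. This has conditional probability at most $4N\eta$, and there are at most $N^2$ pairs $(i,n)$. ∎

## Appendix A: Proof of Theorem 1

Throughout this appendix,
$$
\kappa:=\Lambda_\gamma(g)-\frac1{2N},\qquad T:=\frac1\gamma,\qquad
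\epsilon:=\frac1{4\sqrt s},\qquad\phi:=\min(\eta/2,\,1).
$$

### Descending paths

Call $(p,t)\in[0,1]\times\mathbb R$ *safe* if $G(p,t)<\kappa$. Call it *reachable* if it is the last term of a finite sequence of safe points $(q_0,t_0),\dots,(q_k,t_k)$ with
$$
T=t_0\ge t_1\ge\dots\ge t_k,\qquad|q_j-q_{j-1}|\le\gamma\quad(1\le j\le k).
$$

**Lemma 2.** *Every reachable point has $t>-T$.*

**Proof.** Suppose there is such a sequence with $t_k\le-T$. Since a safe point exists, $\kappa>0$. We have $T-1\ge1/(2\gamma)$ and $\kappa<1/2$. So safety of the first and last points gives $q_0>1-\gamma$ and $q_k<\gamma$.

Let $A$ consist of $0$, $1$, and the running minima of $q_0,\dots,q_k$. Each new minimum is within $\gamma$ of the previous one, so $A$ is a $\gamma$-grid. Take $a,b\in A$ with $0<a<b<1$. The value $a$ is first attained after $b$, so there are safe points $(a,t)$ and $(b,t')$ with $t\le t'$. Thus
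$$
-a\bigl(g(a)+t\bigr)<\kappa,\qquad(1-b)\bigl(g(b)+t'\bigr)<\kappa .
$$
Multiply the first inequality by $1-b$ and the second by $a$, and add. This gives $\lambda(a,b)<\kappa$. All other pairs $a\le b$ in $A$ have $\lambda(a,b)=0$. Hence $\Lambda_\gamma(g)\le\kappa$, a contradiction. ∎

### Model vectors

Let $e_0,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+1}$, and let $L_n$ be the span of $e_0,\dots,e_{n-1}$. For $v\in L_n$ with $\|v\|\le\epsilon$, put
$$
\xi_n(v):=v+\sqrt{1-\|v\|^2}\,e_n,\qquad
t(v):=T\Bigl(\frac{4\langle v,e_0\rangle}{\epsilon}-3\Bigr).
$$
Note that $t(\epsilon e_0)=T$, and that $t(v)>-T$ is equivalent to $\langle v,e_0\rangle>\epsilon/2$.

We will choose such vectors $v_1,\dots,v_N$ in turn. Write $\xi_0:=e_0$ and $\xi_i:=\xi_i(v_i)$. The unit vector $\xi_i$ is the model of the $i$th datum, and $\xi_0$ is the model of a direction that Forecaster never sees.

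Suppose $v_1,\dots,v_{n-1}$ have been chosen. Then $\xi_0,\dots,\xi_{n-1}$ is a basis of $L_n$. For $0\le i<n$, let $\nu_i\in L_n$ be the unit vector that is orthogonal to all $\xi_j$ with $j\ne i$ and has $\langle\nu_i,\xi_i\rangle>0$. Define the *moves*
$$
M_iv:=v-(1-\cos\phi)\langle v,\nu_i\rangle\nu_i .
$$
They satisfy
$$
\|M_iv\|^2=\|v\|^2-\langle v,\nu_i\rangle^2\sin^2\phi. \tag{11}
$$
Since $\xi_0=e_0$, we also have
$$
t(M_iv)=t(v)\ \text{ for }i\ge1,\qquad t(M_0v)\le t(v)\ \text{ if }\langle v,\nu_0\rangle\ge0. \tag{12}
$$

**Lemma 3.** *There is $\rho>0$ such that every $v\in L_n$ with $\|v\|\le\epsilon$ and $\langle v,e_0\rangle\ge\epsilon/2$ satisfies at least one of the following:*

1. *$\langle v,\nu_0\rangle\ge\rho$;*
2. *$|\langle v,\nu_i\rangle|\ge\rho$ for at least $s$ indices $i\ge1$.*

**Proof.** Consider the maximum of $\langle v,\nu_0\rangle$ and the $s$th largest of the numbers $|\langle v,\nu_i\rangle|$, $i\ge1$. (The latter is taken to be 0 if $n\le s$.) This is a continuous function on a compact set, so it suffices to show that it is positive.

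Suppose it is not positive at $v$, and write $v=\sum_i\alpha_i\xi_i$. Since $\langle v,\nu_i\rangle=\alpha_i\langle\xi_i,\nu_i\rangle$, we have $\alpha_0\le0$, and the set $S:=\{i\ge1:\alpha_i\ne0\}$ has fewer than $s$ elements. Put $\alpha:=(\sum_{i\in S}\alpha_i^2)^{1/2}$ and $b:=\sum_{i\in S}\alpha_iv_i$. Then $\|b\|\le\epsilon\sqrt s\,\alpha=\alpha/4$, and
$$
v=\alpha_0e_0+b+\sum_{i\in S}\alpha_i\sqrt{1-\|v_i\|^2}\,e_i .
$$
The component of $v$ orthogonal to $e_0$ has norm at least $(\sqrt{15}-1)\alpha/4\ge0.7\alpha$. Hence $\alpha\le\epsilon/0.7$, and
$$
\langle v,e_0\rangle=\alpha_0+\langle b,e_0\rangle\le\alpha/4<\epsilon/2,
$$
a contradiction. ∎

### Gaussian realizations

For $d=1,2,\dots$, let $\Gamma:\mathbb R^{N+1}\to\mathbb R^d$ be a random matrix with independent centered Gaussian entries of variance $1/d$. For $v\in L_n$ with $\|v\|\le\epsilon$, put
$$
Z=(z_0,\dots,z_{n-1}):=(\Gamma\xi_0,\dots,\Gamma\xi_{n-1}),\qquad z:=\Gamma\xi_n(v).
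$$
Let $\mu_v$ be the law of $(Z,z)$. The law of $Z$ does not depend on $v$.

To turn vectors of $\mathbb R^d$ into data, fix a finite $(1/d)$-net of the unit ball of $\mathbb R^{d+1}$, contained in that ball. Let $x(z)$ be the point of the net nearest to $\frac12(z,1)$, with ties broken by a fixed order. If $\|z\|\le\sqrt3$, then $x(z)$ is within $1/d$ of $\frac12(z,1)$. Since $x(\cdot)$ takes finitely many values, all sets below are Borel, whatever the algorithm.

Let $U_0,\dots,U_{n-1}$ be independent copies of $\Gamma e_0$, independent of $\Gamma$. Let $\Gamma^i$ be the linear map that agrees with $\Gamma$ on $\nu_i^\perp$ and has
$$
\Gamma^i\nu_i:=\cos\phi\;\Gamma\nu_i+\sin\phi\;U_i .
$$
Put $Z^i:=(\Gamma^i\xi_0,\dots,\Gamma^i\xi_{n-1})$. This tuple differs from $Z$ only in the entry with index $i$.

**Lemma 4.**

*(a) The pair $(Z^i,z)$ has law $\mu_{M_iv}$.*

*(b) With probability tending to 1 as $d\to\infty$, we have $\|x(\Gamma^i\xi_i)-x(\Gamma\xi_i)\|\le\eta$.*

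*(c) Let $\mathcal Z$ be a Borel set of tuples, and let $W\subseteq\mathcal Z\times\mathbb R^d$ have $\mu_v(W)=\delta$. Then*
$$
\Pr\bigl((Z,z)\in W\text{ and }Z^i\in\mathcal Z\text{ for all }0\le i<n\bigr)\ge\frac\delta2\Bigl(\frac{\delta}{2n}\Bigr)^n .
$$

**Proof.** (a) All the vectors are centered and jointly Gaussian, with independent and identically distributed coordinates. The map $\Gamma^i$ has the same law as $\Gamma$, and each coordinate of $z$ has variance $1/d$ for every $v$. The covariance between matching coordinates of $\Gamma^i\xi_j$ and $z$ is $1/d$ times
$$
\langle\xi_j,v\rangle-(1-\cos\phi)\langle\xi_j,\nu_i\rangle\langle\nu_i,v\rangle=\langle\xi_j,\xi_n(M_iv)\rangle .
$$
So all covariances agree with those of $\mu_{M_iv}$.

(b) The coordinates of $\Gamma^i\xi_i-\Gamma\xi_i$ have variance at most $(2-2\cos\phi)/d\le\phi^2/d$. By the law of large numbers, with probability tending to 1 this difference has norm at most $2\phi$ and both vectors have norm at most $\sqrt3$. The two data then differ by at most $\phi+2/d$, which is at most $\eta$ for large $d$.

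(c) Put $c:=\cos\phi>0$. The pair $(\Gamma\nu_i,\Gamma^i\nu_i)$ can be represented as
$$
\bigl(\sqrt c\,U+\sqrt{1-c}\,U',\ \sqrt c\,U+\sqrt{1-c}\,U''\bigr),
$$
where $U,U',U''$ are independent copies of $\Gamma e_0$. In this representation, $Z$ and $Z^i$ are conditionally independent and identically distributed given $U$ and the restriction of $\Gamma$ to $\nu_i^\perp$. By Jensen's inequality, for every Borel set $D$,
$$
\Pr(Z\in D,\ Z^i\in D)\ge\Pr(Z\in D)^2 .
$$
Let $\beta:=\delta/(2n)$, and let $D_i$ be the set of $Z\in\mathcal Z$ with $\Pr(Z^i\in\mathcal Z\mid Z)\le\beta$. Then
$$
\Pr(Z\in D_i)^2\le\Pr(Z\in D_i,\ Z^i\in\mathcal Z)\le\beta\Pr(Z\in D_i),
$$
so $\Pr(Z\in D_i)\le\beta$. With probability at least $\delta/2$, therefore, $(Z,z)\in W$ and $Z$ lies in none of the $D_i$.

Because the $\xi_j$ form a basis of $L_n$, the vector $\Gamma\nu_i$ is a function of $Z$. Thus $Z^i$ is a function of $(Z,U_i)$. Given $(Z,z)$, the events $Z^i\in\mathcal Z$ are consequently independent, and their probabilities depend only on $Z$. Each of these probabilities exceeds $\beta$ when $Z\in\mathcal Z\setminus\bigcup_iD_i$. ∎

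### Proof of the theorem

Take an arbitrary algorithm on the unit ball of $\mathbb R^{d+1}$ for each $d$. We will show that at least one of these algorithms satisfies the conclusion of the theorem. It follows that in some dimension $m$ all algorithms do, since otherwise we could have taken a counterexample for every $d$. Spaces of larger dimension are handled by restricting the algorithm to an $m$-dimensional subspace, which cannot create new pivotal data.

Sets and events now depend on $d$. Call one *large* if its probability does not tend to 0 as $d\to\infty$. A large event stays large when we remove an event of vanishing probability. If a large event is covered by a fixed finite number of events, one of them is large.

We construct, by induction on $n$, vectors $v_1,\dots,v_n$ and observations $y_1,\dots,y_n$ that do not depend on $d$. We also construct a set $\mathcal Z_n$ of tuples $(z_0,\dots,z_n)$ that is large under the law of $(\Gamma\xi_0,\dots,\Gamma\xi_n)$. The requirement is that, for each tuple in $\mathcal Z_n$, the algorithm run on the data $x_j:=x(z_j)$ and the observations $y_j$ satisfies
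$$
(y_j-p_j)\bigl(g(p_j)+t(v_j)\bigr)\ge\kappa\,I_j(s),\qquad j=1,\dots,n. \tag{13}
$$
Start with $\mathcal Z_0:=\mathbb R^d$.

*The inductive step.* Suppose $\mathcal Z_{n-1}$ has been constructed. For $Z\in\mathcal Z_{n-1}$ and $z\in\mathbb R^d$, let $p(Z,z)$ be the $n$th forecast when the $n$th datum is $x(z)$. It does not depend on $z_0$.

For $v\in L_n$ with $\|v\|\le\epsilon$, call such a pair $(Z,z)$ *$v$-winning* if $(p(Z,z),t(v))$ is not safe, or if $p(Z,z)$ has at least $s$ pivotal data. It is enough to find $v$ for which the set of $v$-winning pairs is large under $\mu_v$. Indeed, put $v_n:=v$. On a large subset, one and the same $y$ attains the maximum in the definition of $G(p(Z,z),t(v))$. Take that subset as $\mathcal Z_n$ and that $y$ as $y_n$. Then (13) holds for $j=n$, because $G\ge0$ everywhere and $G\ge\kappa$ at points that are not safe.

Assume, to the contrary, that
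$$
\mu_v(v\text{-winning pairs})\to0\quad\text{for every }v\in L_n\text{ with }\|v\|\le\epsilon. \tag{14}
$$
Define
$$
W_v:=\bigl\{(Z,z)\in\mathcal Z_{n-1}\times\mathbb R^d:\ (p(Z,z),t(v))\text{ is reachable}\bigr\},
$$
and let $V$ be the set of $v$ for which $W_v$ is large under $\mu_v$. Every safe point with $t=T$ is reachable, and $\mathcal Z_{n-1}$ is large. So (14) gives $\epsilon e_0\in V$.

We claim that for every $v\in V$ there is an index $i$ such that
$$
|\langle v,\nu_i\rangle|\ge\rho\quad\text{and}\quad M_iv\in V. \tag{15}
$$
By (11), this would let us decrease $\|v\|^2$ by at least $\rho^2\sin^2\phi$ indefinitely, which is the desired contradiction.

Fix $v\in V$. Lemma 2 gives $t(v)>-T$, so Lemma 3 applies to $v$. By Lemma 4(c), the event that $(Z,z)\in W_v$ and all $Z^i$ belong to $\mathcal Z_{n-1}$ is large. Remove from it the following events:

- $(Z,z)$ is $v$-winning;
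- $(Z^i,z)$ is $M_iv$-winning for some $i$;
- for some $i\ge1$, the $i$th data given by $Z$ and $Z^i$ differ by more than $\eta$.

Their probabilities vanish, by (14) and Lemma 4(a,b). So what remains is a large event. On this event, $(p(Z,z),t(v))$ is reachable, $p(Z,z)$ has fewer than $s$ pivotal data, and each point $(p(Z^i,z),t(M_iv))$ is safe.

In case 1 of Lemma 3, take $i=0$. Then $p(Z^0,z)=p(Z,z)$, and $t(M_0v)\le t(v)$ by (12).

In case 2, one of the $s$ indices provided by Lemma 3 belongs to a datum that is not pivotal. For that $i$ we have $|p(Z^i,z)-p(Z,z)|\le\gamma$, and $t(M_iv)=t(v)$ by (12).

In both cases $(p(Z^i,z),t(M_iv))$ is reachable, that is, $(Z^i,z)\in W_{M_iv}$. Some fixed $i$ works on a large sub-event. By Lemma 4(a), $W_{M_iv}$ is then large under $\mu_{M_iv}$. This proves (15) and completes the induction.

*Conclusion.* For a tuple $(z_0,\dots,z_N)$, put
$$
w:=2T\Bigl(\frac{4z_0}{\epsilon},\,-3\Bigr)\in\mathbb R^{d+1}.
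$$
As $d\to\infty$, we have $\langle\Gamma\xi_i,\Gamma\xi_j\rangle\to\langle\xi_i,\xi_j\rangle$ in probability. Hence, in probability, $\langle w,x(z_n)\rangle\to t(v_n)$ for each $n\ge1$, and
$$
\|w\|\to2T\sqrt{256s+9}<\frac{33\sqrt s}{\gamma}.
$$
Since $\mathcal Z_N$ is large, for some $d$ it contains a tuple with $\|w\|\le33\sqrt s/\gamma$ and
$$
|\langle w,x(z_n)\rangle-t(v_n)|\le\frac1{2N},\qquad n=1,\dots,N .
$$
For this tuple, (13) implies (3). Summing (3) over $n$ and applying the Cauchy–Schwarz inequality gives (4). ∎
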